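# Lakes, rivers, and global volume concentration for analytic gradient flows with linearizable critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a generic local minimizer, the images of a set under the gradient flow concentrate in the valley. We solve the corresponding global problem on a compact sublevel set of a real analytic function whose critical points are nondegenerate and analytically linearizable. Linearizability holds for almost all Hessian spectra, and no transversality is assumed. For every subanalytic set of positive volume, the volume of its image is equivalent to $c\,t^ke^{-\kappa t}$, and the uniform measure on the image converges. The limit consists of atoms (lakes), finitely many trajectories (rivers), and higher-dimensional pieces. It need not lie in the valleys. Correlation functions have complete asymptotic expansions, so Pollicott–Ruelle resonances exist for these flows even when they are not Morse–Smale. For planar sublevel sets we compute $\kappa$: chains of saddles can make it smaller than the modulus of every eigenvalue. Under transversality, and when one critical point dominates, we identify the limit for both the flow and the gradient method.

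## 1 Introduction

A gradient flow moves sets as well as points. Bégout, Bolte, Mariotti and Silva [2] proved that a set of positive volume, placed near a nondegenerate local minimizer with simple spectrum, ends up almost entirely in the valley around the talweg. They relate this to the formation of rivers. Rivers, however, are global objects. We therefore ask where the volume of $\Phi_t(S)$ goes when $\Phi_t$ is the gradient flow and $S$ is large enough to meet several basins.

Generic convergence to minimizers does not answer this question. A layer around the stable manifold of a saddle is exponentially thin, but the flow may contract it so much less than the rest of $S$ that it dominates the image.

For Morse–Smale gradient flows, Dang and Rivière [6] obtained complete expansions of correlation functions under a non-resonance condition. The decay rates, or Pollicott–Ruelle resonances, are then sums of moduli of Hessian eigenvalues. Their construction uses the transversality of stable and unstable manifolds. This hypothesis can fail robustly in the presence of a symmetry, because an invariant subspace can force a connection between two saddles. Recent work on analytic gradient flows without transversality concerns individual trajectories [7] or topology [11]. To our knowledge, neither the existence of resonances nor the convergence of normalized volume was known in this setting.

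We prove both, on a compact sublevel set of an analytic function with nondegenerate, analytically linearizable critical points. By Siegel's theorem, linearizability follows from a Diophantine strengthening of the non-resonance condition in [2]. Stable and unstable manifolds may meet in any way. Theorem 3.1 gives the complete expansions. Theorem 3.2 shows that, for subanalytic $S$, the uniform measure on $\Phi_t(S)$ converges, and it describes the limit. Under an open condition on the spectra, concentration in valleys fails globally (Corollary 3.3). The rivers that appear are slope lines joining critical points, in the spirit of Jordan's notion of talweg [10]. They are not gradient extremals unless they are straight.

Without transversality the rates themselves change. Theorem 3.6 computes the decay rate of a planar sublevel set, and a quartic polynomial already has a rate outside the Morse–Smale list (Remark 3.7). The mechanism is the relation between successive passage times near saddles. It is familiar from heteroclinic attractors [19], abnormal escape rates [1], and the slow escape of gradient descent from saddles [9].

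Finally, Theorem 4.1 identifies the limit under transversality, when a single critical point dominates. It requires less regularity and includes the gradient method. For smooth non-resonant flows it corresponds to the leading term in [6].

Our main tools come from tame geometry. Nicolaescu [14] observed that Siegel's theorem makes gradient flows definable. In the variable $e^{-t}$ only real powers are needed, so the preparation theorem of Lion and Rolin [12] applies. We use it to reduce correlation functions to integrals over slices of polyhedra. This step builds on ideas from the integration and rectilinearization of subanalytic functions [4, 5], and it is close to Soufflet's work on real powers [17]. We do not treat degenerate or non-linearizable critical points. Two routine proofs are given in the Appendix.

## 2 Images of sets and tame integrals

### 2.1 Preliminaries

We write $[f\le r]$ for a sublevel set and $\Phi_t$ for the flow of $-\nabla f$. At a critical point $p$, the eigenvalues of $\nabla^2f(p)$ are $\lambda_1(p),\dots,\lambda_d(p)$, and the stable and unstable manifolds are $W^s(p)$ and $W^u(p)$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

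**Assumption 2.1 (Blanket assumption).** The function $f:\mathbb R^d\to\mathbb R$ is real analytic, $r$ is a regular value, and $K=[f\le r]$ is nonempty and compact. Every critical point $p\in K$ is nondegenerate, and an analytic local diffeomorphism $H_p:(\mathbb R^d,0)\to(\mathbb R^d,p)$ carries the linear field $\dot\xi_i=-\lambda_i(p)\xi_i$ to $-\nabla f$.

By Siegel's theorem [16], $H_p$ exists if, for some $c,\nu>0$,
$$
\Big|\sum_j m_j\lambda_j(p)-\lambda_i(p)\Big|\ge c\,|m|^{-\nu}\qquad\text{for all } i \text{ and all } m\in\mathbb N^d \text{ with } |m|\ge2. \tag{2.1}
$$
This holds for Lebesgue almost every spectrum, and it allows multiple eigenvalues.

After rescaling, we assume that $H_p$ is defined near $Q=[-1,1]^d$ and that the sets $H_p(Q)$ are disjoint subsets of $K$. We split $Q=Q^s\times Q^u$ into stable and unstable coordinates. Each coordinate is monotone along a linear orbit, so a segment of linear orbit with both ends in $Q$ stays in $Q$.

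For $S\subset K$ of positive volume, set
$$
V(t)=\operatorname{vol}\Phi_t(S),\qquad \mu_t=\frac{\mathbf 1_{\Phi_t(S)}\,dx}{V(t)},\qquad J_t(x)=\det D\Phi_t(x)=e^{-\int_0^t\Delta f(\Phi_s(x))\,ds}.
$$
The *local rate* of a critical point is
$$
\kappa_p=\sum_{\lambda_i(p)>0}\lambda_i(p).
$$
At a local minimizer it equals $\Delta f(p)$.

**Lemma 2.2 (Critical points retain volume).** *Under Assumption 2.1, if the interior of $S$ meets $W^s(p)$, then $V(t)\ge c\,e^{-\kappa_pt}$ for some $c>0$.*

**Proof.** For some $t_0$, the set $\Phi_{t_0}(S)$ contains $H_p(B^s\times B^u)$, where $B^s\subset Q^s$ and $B^u\subset Q^u$ are boxes and $B^u$ is centered at $0$. Let $L_s^t$ be the stable part of the linear flow. Then $\Phi_{t_0+t}(S)$ contains $H_p(L_s^tB^s\times B^u)$, whose volume is $\asymp e^{-\kappa_pt}$. ∎

### 2.2 Tameness of the flow

*Definable* means definable in the real field with restricted analytic functions and all real power functions. This structure is o-minimal [13] and contains the bounded subanalytic sets. We refer to [8] for cell decomposition, dimension, and the definability of derivatives and limits.

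**Proposition 2.3 (Definability in the variable $e^{-t}$).** *Under Assumption 2.1, the map $(e^{-t},x)\mapsto\Phi_t(x)$ is definable on $(0,1]\times K$.*

The argument is essentially that of [14, Section 4] and is recalled in the Appendix.

Definable functions are piecewise compositions of globally subanalytic maps and real powers [13]. The preparation theorem for such compositions, called $x^\lambda$-functions in [12], therefore reads as follows.

**Theorem 2.4 (Preparation, Lion–Rolin [12]).** *Let $g(x,y)$ be definable on $X\subset\mathbb R^n\times\mathbb R$. There is a finite partition of $X$ into definable cells such that, on each cell which is not a graph over its base,*
$$
g=a_0(x)\,|y-\theta(x)|^{\rho_0}\;U\big(a_1(x)|y-\theta(x)|^{\rho_1},\dots,a_l(x)|y-\theta(x)|^{\rho_l}\big).
$$
*Here $\theta$ and the $a_j$ are definable, the $\rho_j$ are real, and $y\ne\theta(x)$ on the cell. The arguments of $U$ are bounded, and $U$ is analytic and positive near the closure of their range.*

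Finitely many functions can be prepared with the same center. Indeed, given centers $\theta_j$, refine the partition so that one of them, $\theta$, is nearest to $y$. Refine it further so that the signs of $y-\theta$ and $\theta-\theta_j$, and the order of their moduli, are constant. Then
$$
|y-\theta_j|=\max\{|y-\theta|,|\theta-\theta_j|\}\,(1+m_j),
$$
where $m_j$ is, up to sign, the ratio of the smaller modulus to the larger. Since $1+m_j\ge1/2$, substitution gives the required form.

### 2.3 Polyhedral charts and asymptotics of integrals

Let $P$ be an open convex polyhedron. A function on $P$ is *normal* if it is zero or has the form
$$
\pm e^{\ell_0}\,U(e^{\ell_1},\dots,e^{\ell_m}),
$$
where the $\ell_j$ are affine, $\ell_1,\dots,\ell_m$ are bounded above on $P$, and $U$ is analytic and positive near the closure of the range of its arguments.

Products of normal functions are normal, and so are real powers of positive normal functions. If a nonzero normal function is bounded, then $\ell_0$ is bounded above, so the function is an analytic function of bounded exponentials. Consequently, $U(g_1,\dots,g_l)$ is normal whenever the $g_j$ are bounded and normal and $U$ is analytic and positive near the closure of their range.

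A *polyhedral chart* consists of an open convex polyhedron $P\subset(0,\infty)^{1+n}$, with coordinates $(t,w)$, and an analytic map $(t,w)\mapsto\Gamma_t(w)\in\mathbb R^n$. We require that each $\Gamma_t$ be a diffeomorphism of the slice $P_t$ onto its image, and that $\det D\Gamma_t$ be normal.

**Lemma 2.5 (Polyhedral charts).** *Let $X\subset(0,1)\times\mathbb R^n$ be bounded and definable, and let $g_1,\dots,g_q$ be definable on $X$. There are finitely many polyhedral charts such that:*

(i) *for all large $t$, the sets $\Gamma_t(P_t)$ are disjoint subsets of $\{x:(e^{-t},x)\in X\}$ and cover it up to a null set;*

(ii) *the functions $g_j(e^{-t},\Gamma_t(w))$ are normal.*

**Proof.** We argue by induction on $n$. If $n=0$, apply Theorem 2.4 to the variable $s=e^{-t}$ near $0$. The center is a constant $\theta$, and $|s-\theta|$ is normal for large $t$, whether or not $\theta=0$.

If $n\ge1$, prepare the $g_j$ with a common center, with respect to the last variable $y$. Graphs are null in every slice and may be discarded. We may take each remaining cell in the form
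$$
\{(x',y):\ x'\in Y,\ A(x')<\pm(y-\theta(x'))<B(x')\},\qquad 0\le A<B<\infty .
$$
Apply the induction hypothesis to $Y$, with the functions $\theta,A,B,B-A$ and all the coefficients in the preparations. Let $P'$ be one of the resulting polyhedra. Over $P'$, the variable $v=|y-\theta|/B$ ranges over $(A/B,1)$.

If $A=0$, put $v=e^{-w_n}$ with $w_n>0$.

Otherwise write $A/B=e^{\ell}U$ in normal form. Choose $C$ with $e^C>2\sup U$ and $\ell+C\not\equiv0$, and cut $P'$ along $\ell+C=0$. For large $t$ this removes a null subset of each slice. Over $\{\ell+C<0\}$, the substitution $v=e^{-w_n}$ turns the region $e^{\ell+C}<v<1$ into the polyhedron $0<w_n<-\ell-C$. Up to a graph, two bands $v_-<v<v_+$ remain:
$$
(v_-,v_+)=(e^\ell U,\,e^{\ell+C})\ \text{ over }\{\ell+C<0\},\qquad (v_-,v_+)=(e^\ell U,\,1)\ \text{ over }\{\ell+C>0\}.
$$
Their widths are $e^\ell(e^C-U)$ and $(B-A)/B$, which are normal. In both cases $(v_+-v_-)/v_-$ is bounded. Put
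$$
v=v_-+(v_+-v_-)e^{-w_n}=v_-\Big(1+\frac{v_+-v_-}{v_-}\,e^{-w_n}\Big),\qquad w_n>0.
$$
The second expression shows that $v$ is normal.

In every case $|y-\theta|=Bv$ and $\partial y/\partial w_n$ are normal and nonzero. The prepared form then shows that each $g_j$ is normal. The Jacobian matrix of the new chart is triangular, so its determinant is normal too. ∎

**Proposition 2.6 (Asymptotics of tame measures).** *Let $S\subset\mathbb R^n$ be bounded, definable, and of positive volume. Let $g_t(x)>0$ and $\Psi_t(x)\in\mathbb R^q$ be definable functions of $(e^{-t},x)\in(0,1)\times S$, with $\Psi$ bounded and each $g_t$ integrable. Let $\omega_t$ be the image of $g_t\,dx$ under $\Psi_t$.*

(i) (Expansion) *There are a set $\Lambda\subset\mathbb R$, with finitely many elements below any given bound, and compactly supported distributions $R_{\alpha,k}$ such that, for all $\varphi\in C^\infty(\mathbb R^q)$ and all $N$,*
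$$
\int\varphi\,d\omega_t=\sum_{\alpha\in\Lambda,\ \alpha<N}\ \sum_{k=0}^nR_{\alpha,k}(\varphi)\,t^ke^{-\alpha t}+O(t^ne^{-Nt})\qquad(t\to\infty).
$$

(ii) (Leading term) *For some $\kappa\in\mathbb R$ and $k\in\{0,\dots,n\}$, the measures $t^{-k}e^{\kappa t}\omega_t$ converge weakly to a finite nonzero measure $\omega^0+\dots+\omega^n$. Each $\omega^m$ is carried by a definable set of dimension at most $m$ and is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$.*

**Proof.** *Step 1: reduction to cones.* Apply Lemma 2.5 to $g$ and the components of $\Psi$. For large $t$, the integral $\int\varphi\,d\omega_t$ is a finite sum of terms
$$
\int_{P_t}e^{\ell_0}\,\Omega(e^{\ell_1},\dots,e^{\ell_m})\,dw,\qquad \Omega=U\cdot(\varphi\circ G).
$$
Here $\ell_1,\dots,\ell_m$ are bounded above, while $U>0$ and $G$ are analytic near the closure $Z$ of the range of $(e^{\ell_1},\dots,e^{\ell_m})$. A fixed cutoff extends $\Omega$ smoothly to $\mathbb R^m$ without changing it on $Z$.

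Discard the polyhedra on which $t$ is bounded. Since $\overline P$ lies in an orthant, it contains no line. Choose $t_1$ larger than the $t$-coordinate of each of its vertices. All vertices of $\overline P\cap\{t\ge t_1\}$ then lie in $\{t=t_1\}$.

Triangulate this polyhedron using only its vertices and extreme rays. Each full-dimensional piece is affinely a product $\Sigma\times[0,\infty)^b$, where $\Sigma$ is a simplex in $\{t=t_1\}$. The overlaps are null in every slice $t>t_1$. After scaling the rays, the coordinates $(z,\sigma)$ of a piece satisfy
$$
\tau:=t-t_1=\sum_{i\in I}\sigma_i,\qquad e^{\ell_j}=c_j(z)\,e^{-\langle\beta_j,\sigma\rangle},
$$
where $1\le|I|\le n+1$ and the $c_j$ are exponentials of affine functions. For $j\ge1$, boundedness gives $\beta_{ji}\ge0$. Integrability of $g_t$ gives $\beta_{0i}>0$ for $i\notin I$.

Up to a constant factor, the contribution of the piece is
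$$
\int_\Sigma\int_{\{\sum_I\sigma_i=\tau\}}e^{-\langle\beta_0,\sigma\rangle}\,\widetilde\Omega(z,X_1,\dots,X_m),\qquad X_j=e^{-\langle\beta_j,\sigma\rangle}, \tag{2.2}
$$
where $\widetilde\Omega(z,X)=c_0(z)\,\Omega(c_1(z)X_1,\dots,c_m(z)X_m)$ is smooth on $\Sigma\times[0,1]^m$.

*Step 2: the expansion.* Fix $N$. For each $i\in I$ in turn, apply Taylor's formula at $0$, with integral remainder, in those variables $X_j$ for which $\beta_{ji}>0$. The Taylor coefficients do not depend on $\sigma_i$. The monomials in the remainder decay in $\sigma_i$ as fast as we wish. The later expansions preserve both properties.

The integrand thus becomes a finite sum of terms $e^{-\langle\beta,\sigma\rangle}\Omega'(z,\sigma)$ with
$$
\beta\in\beta_0+\mathbb N\beta_1+\dots+\mathbb N\beta_m .
$$
Each $\Omega'$ is linear in $\varphi$ and bounded by a constant times some $C^M$ norm of $\varphi$ on a fixed compact set. It does not depend on the variables $\sigma_i$ with $i$ in $I'=\{i\in I:\beta_{(i)}<N\}$, where $\beta_{(i)}$ denotes the $i$-th component of $\beta$.

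Let $E$ be the convolution on $[0,\infty)$ of the functions $e^{-\beta_{(i)}\tau}$, $i\in I'$. It is a sum of these exponentials multiplied by polynomials of degree at most $n$, and we extend it to $\mathbb R$ by the same formula.

If $I'=I$, the term contributes a multiple of $E(\tau)$. If $I'$ is empty, it contributes $O(\tau^ne^{-N\tau})$. Otherwise it contributes $\int_0^\tau E(\tau-s)F(s)\,ds$, where $F(s)=O((1+s)^ne^{-Ns})$ is the integral over the other variables. Write
$$
\int_0^\tau E(\tau-s)F(s)\,ds=\int_0^\infty E(\tau-s)F(s)\,ds-\int_0^\infty E(-u)F(\tau+u)\,du .
$$
Both integrals converge because the exponents of $E$ are smaller than $N$. The first is an exponential polynomial with the same exponents as $E$ and degree at most $n$. The second is $O(\tau^ne^{-N\tau})$.

All exponents belong to the finitely many sets $\beta_{0i}+\sum_{j\ge1}\mathbb N\beta_{ji}$. The coefficients do not depend on $N$, by uniqueness of asymptotic expansions. This proves (i).

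*Step 3: the leading term.* In (2.2), let $\kappa=\min_{i\in I}\beta_{0i}$, let $I_0\subset I$ be the set where the minimum is attained, and let $k=|I_0|-1$. Write $\sigma'$ for the variables with indices outside $I_0$.

For fixed $\sigma'$, the variables $(\sigma_i)_{i\in I_0}$ range over a $k$-simplex of size $\tau-\sum_{I\setminus I_0}\sigma_i$. Rescale it to unit size. At each interior point, every $X_j$ that depends on one of these variables tends to $0$ as $\tau\to\infty$, and the other $X_j$ are unchanged. Call the limit $X^\infty(\sigma')$.

By dominated convergence, for continuous $\varphi$, the product of (2.2) and $\tau^{-k}e^{\kappa\tau}$ tends to a positive multiple of
$$
\iint\exp\Big(-\sum_{i\in I\setminus I_0}(\beta_{0i}-\kappa)\sigma_i-\sum_{i\notin I}\beta_{0i}\sigma_i\Big)\,\widetilde\Omega\big(z,X^\infty(\sigma')\big)\,dz\,d\sigma'.
$$
The arguments of $\Omega$ remain in $Z$, where $U>0$. The limit is therefore the image of a positive integrable density under an analytic map of $(z,\sigma')$. This map is definable in the variables $z$ and $e^{-\sigma_i}$.

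Let $h\le n$ be its maximal rank. Its image is definable of dimension $h$. Outside a null set, the map is locally a submersion onto an $h$-dimensional manifold, so the limit measure is absolutely continuous with respect to $\mathcal H^h$.

To obtain (ii), keep the pieces with smallest $\kappa$ and, among them, those with largest $k$. Their limits are positive measures, so they cannot cancel. ∎

## 3 Volume concentration for the gradient flow

### 3.1 Volume concentration without transversality

In the next statement, $\vartheta=0$ describes the transport of a random initial condition and $\vartheta=1$ describes the volume of the image.

**Theorem 3.1 (Resonances without transversality).** *Under Assumption 2.1, let $S\subset K$ be subanalytic and let $\vartheta\in\mathbb R$. There are a set $\Lambda\subset\mathbb R$, with finitely many elements below any given bound, and distributions $R_{\alpha,k}$ such that, for all $\varphi\in C^\infty(\mathbb R^d\times\mathbb R^d)$ and all $N$,*
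$$
\int_S\varphi(x,\Phi_t(x))\,J_t(x)^\vartheta\,dx=\sum_{\alpha\in\Lambda,\ \alpha<N}\ \sum_{k=0}^dR_{\alpha,k}(\varphi)\,t^ke^{-\alpha t}+O(t^de^{-Nt}).
$$
*In particular, the Laplace transform of the left-hand side extends meromorphically to $\mathbb C$. Its poles lie in $-\Lambda$ and have order at most $d+1$.*

**Proof.** We may assume that $S$ has positive volume and lies in the interior of $K$. By Proposition 2.3, $\Phi_t(x)$ and $J_t(x)^\vartheta$ are definable functions of $(e^{-t},x)$. Apply Proposition 2.6(i) with $g_t=J_t^\vartheta$ and $\Psi_t(x)=(x,\Phi_t(x))$. The Laplace transform of $t^ke^{-\alpha t}$ is $k!\,(\zeta+\alpha)^{-k-1}$, and that of the remainder is holomorphic for $\operatorname{Re}\zeta>-N$. ∎

**Theorem 3.2 (Global volume concentration).** *Under Assumption 2.1, let $S\subset K$ be subanalytic and of positive volume.*

(i) (Convergence) *There are $c>0$, $\kappa\ge0$, $k\in\{0,\dots,d\}$ and a probability measure $\mu$ such that*
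$$
V(t)\sim c\,t^ke^{-\kappa t},\qquad \mu_t\to\mu\ \text{ weakly}.
$$
*Moreover, $\kappa\le\kappa_p$ whenever the interior of $S$ meets $W^s(p)$.*

(ii) (Balance law) *The measure $\mu$ is carried by the union of the unstable manifolds of the critical points in $K$. For every Borel set $A\subset K$ and every $s\ge0$,*
$$
\mu(\Phi_s(A))=e^{\kappa s}\int_AJ_s\,d\mu. \tag{3.1}
$$

(iii) (Lakes and rivers) *One has $\mu=\mu^0+\dots+\mu^d$, where $\mu^m$ is absolutely continuous with respect to $\mathcal H^m$ on a finite union of $m$-dimensional $C^1$ submanifolds. The part $\mu^0$ is carried by critical points at which $\Delta f=\kappa$, called* lakes. *The part $\mu^1$ is carried by finitely many trajectories joining critical points, called* rivers. *On a river $y(s)=\Phi_s(y_0)$, $s\in\mathbb R$, the measure $\mu$ is a multiple of*
$$
\exp\Big(\int_0^s\big(\kappa-\Delta f(y(u))\big)\,du\Big)\,ds. \tag{3.2}
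$$

**Proof.** Apply Proposition 2.6(ii) with $g_t=J_t$ and $\Psi_t=\Phi_t$, so that $\omega_t=V(t)\mu_t$. This gives the two limits in (i) and the decomposition in (iii). The bounds on $\kappa$ follow from $V(t)\le\operatorname{vol}K$ and Lemma 2.2.

The compact sets $\Phi_t(K)$ decrease, so $\mu$ is carried by their intersection. A point of this intersection has its backward orbit in $K$, and hence lies on an unstable manifold. For continuous $\varphi$, a change of variables gives
$$
\int\varphi\,d\mu_{t+s}=\frac{V(t)}{V(t+s)}\int(\varphi\circ\Phi_s)\,J_s\,d\mu_t .
$$
Letting $t\to\infty$ yields (3.1).

By (3.1), a set with uncountably many disjoint images under the flow is $\mu$-null. Thus every atom is a critical point $p$, and (3.1) with $A=\{p\}$ gives $\Delta f(p)=\kappa$.

For the same reason, a $C^1$ arc without critical points to which $\nabla f$ is nowhere tangent is $\mu$-null. The definable curve carrying $\mu^1$ is a finite union of points, arcs of this kind, and arcs of trajectories. So $\mu^1$ is carried by finitely many trajectories, and by (ii) they join critical points.

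On such a trajectory, (3.1) says that the quotient of $\mu$ by the density in (3.2) is invariant under translations of $s$. It is therefore a multiple of $ds$. ∎

The valley of a local minimizer $x^*$, as defined in [2], lies in the component of $x^*$ in a sublevel set slightly above $f(x^*)$. For each local minimizer in $K$, choose such a compact component, contained in $K$ and containing no other critical point. Let $\mathcal V$ be their union.

**Corollary 3.3 (Volume outside the valleys).** *In the setting of Theorem 3.2, suppose that the interior of $S$ meets $W^s(q)$, where $\kappa_q<\Delta f(x^*)$ for every local minimizer $x^*\in K$. Then*
$$
\limsup_{t\to\infty}\frac{\operatorname{vol}(\Phi_t(S)\cap\mathcal V)}{\operatorname{vol}\Phi_t(S)}\le\mu(\mathcal V)<1,
$$
*and $\mu(\mathcal V)\to0$ as $\mathcal V$ shrinks to the set of local minimizers.*

**Proof.** The first inequality holds because $\mathcal V$ is closed. Since $\kappa\le\kappa_q$, no minimizer is a lake, which gives the last assertion. If $\mu(\mathcal V)=1$, then (3.1), applied to $K\setminus\mathcal V$, gives $\mu(\Phi_s(\mathcal V))=1$ for all $s\ge0$. These sets decrease to the set of local minimizers, a contradiction. ∎

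**Remark 3.4 (Rivers and gradient extremals).** Along a trajectory, $\dot y=-\nabla f$ and $\ddot y=\nabla^2f\,\nabla f$. So $\nabla f$ is an eigenvector of the Hessian exactly where the trajectory has zero curvature. By analyticity, a river which is not a straight segment meets the gradient extremals, and in particular the talweg, in a $\mu$-null set.

**Corollary 3.5 (Mean convergence rate).** *In the setting of Theorem 3.2, let $\Phi_\infty(x)=\lim_{t\to\infty}\Phi_t(x)$. There are $c',\kappa'>0$ and $k'\in\{0,\dots,d\}$ such that*
$$
\int_S\big(f(\Phi_t(x))-f(\Phi_\infty(x))\big)\,dx\sim c'\,t^{k'}e^{-\kappa't}.
$$

**Proof.** The integrand is a definable function of $(e^{-t},x)$ and is positive unless $x$ is critical. Apply Proposition 2.6(ii). The integral tends to $0$, so $\kappa'>0$. ∎

### 3.2 Cascades of saddle points

The rate $\kappa$ can be smaller than every local rate. In the plane this effect can be computed exactly.

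Let $d=2$, and choose a saddle $p_1\in K$ and one of its four quadrants. Orbits starting in this quadrant close to $p_1$ follow one side of an unstable separatrix. If the separatrix ends at a saddle $p_2$, they enter a definite quadrant of $p_2$. The process continues until they reach a local minimizer. Any initial part $(p_1,\dots,p_m)$, $m\ge1$, of this finite sequence of saddles is called a *cascade*.

Let $a_j>0>-b_j$ be the Hessian eigenvalues at $p_j$, and set
$$
T_1=1,\qquad b_{j+1}T_{j+1}=a_jT_j,\qquad \kappa(p_1,\dots,p_m)=\frac{a_mT_m}{T_1+\dots+T_m}.
$$
For $m=1$ this is the local rate $\kappa_{p_1}$.

**Theorem 3.6 (The rate in the plane).** *Under Assumption 2.1, let $d=2$ and $S=K$. Then $\kappa$ is the smallest of the numbers $\kappa_p$, where $p\in K$ is a local extremum, and $\kappa(p_1,\dots,p_m)$, where $(p_1,\dots,p_m)$ is a cascade.*

**Proof.** Call this minimum $\hat\kappa$. If $K$ contains a local maximizer, then $\kappa=\hat\kappa=0$ by Lemma 2.2. Assume that it contains none.

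Fix a small neighborhood of each critical point. Every point of $K$ has a neighborhood which the flow carries into one of them. By compactness, for an upper bound on $V(t)$ it is enough to estimate the images of these neighborhoods. A minimizer $p$ contributes $O(e^{-\kappa_pt})$.

At a saddle $p_1$, let $\xi$ be the stable coordinate and $\eta$ the unstable one. Cut a quadrant into the rectangles
$$
A_{u,s}=\{e^{-u-1}<|\xi|\le e^{-u},\quad e^{-b_1(s+1)}<|\eta|\le e^{-b_1s}\},
$$
where $u$ and $s$ are large integers. Orbits from $A_{u,s}$ leave the chart at time $s+O(1)$, at distance $\asymp e^{-u-a_1s}$ from the separatrix. The transit to the next chart takes bounded time and changes this distance by a bounded factor. Hence these orbits spend a time $s_j+O(1)$ near $p_j$, where
$$
s_1=s,\qquad s_j=(s+u/a_1)\,T_j\quad(j\ge2).
$$

During a passage through the chart of a critical point $p$, the time integral of the distance to $p$ is uniformly bounded. So a stay of duration $\tau$ multiplies the Jacobian by a factor $\asymp e^{-\Delta f(p)\tau}$.

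It follows that, up to an error bounded uniformly in $u,s,t$, the function $t\mapsto-\log\operatorname{vol}\Phi_t(A_{u,s})$ is continuous and piecewise affine. Its values at $0$ and at the break points are
$$
u+b_1s\ \text{ at } t=0,\qquad u+a_1s\ \text{ at } t=s_1,\qquad a_js_j\ \text{ at } t=s_1+\dots+s_j\quad(j\ge2),
$$
and its last slope is the local rate of a minimizer. Since $s_1\le(s+u/a_1)T_1$, the value at the $j$-th break point is at least $\kappa(p_1,\dots,p_j)\,t$. Therefore
$$
\operatorname{vol}\Phi_t(A_{u,s})\le Ce^{-\hat\kappa t}\qquad\text{for all } t\ge0.
$$

There are $O(t^2)$ rectangles with $u+s\le C't$. For $C'$ large, the others contribute $O(e^{-\hat\kappa t})$ in total, because $J_t$ grows at most exponentially. Thus $V(t)=O(t^2e^{-\hat\kappa t})$, and $\kappa\ge\hat\kappa$.

Conversely, fix $u$, let $s\to\infty$, and take $t=s_1+\dots+s_m$. The single rectangle $A_{u,s}$ shows that $\kappa\le\kappa(p_1,\dots,p_m)$. Lemma 2.2 gives $\kappa\le\kappa_p$ for the extrema. ∎

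**Remark 3.7 (A rate below all eigenvalues).** For $a,b>0$ with $a+b>2$, and $c>(a+b)^2$, consider the coercive polynomial
$$
f(x,y)=\frac{x^4}4-\frac{x^2}2+\big(a-(a+b)x^2\big)\frac{y^2}2+c\,\frac{y^4}4 .
$$
The origin is a saddle with Hessian $\operatorname{diag}(-1,a)$, and the points $(\pm1,0)$ are saddles with Hessian $\operatorname{diag}(2,-b)$. The other critical points are four minimizers, given by
$$
y^2=\frac b{c-(a+b)^2},\qquad x^2=1+(a+b)y^2 .
$$
Their Hessian has trace $2x^2+2cy^2>2$ and determinant $4bx^2$. The ratio of its eigenvalues is not constant in the parameters, so (2.1) holds at all seven points for almost every $(a,b,c)$.

For such parameters, let $S=K$ contain the seven points. The axis $y=0$ joins the origin to the two other saddles, and Theorem 3.6 gives
$$
\kappa=\frac{2a}{a+b}<\min\{a,2\}=\min_p\kappa_p .
$$
As $c\to\infty$, the eigenvalues at the minimizers tend to $2$ and $2b$. Fixing $a$ and taking first $b$ and then $c$ large, we make $\kappa$ smaller than the modulus of every eigenvalue at every critical point. The description of resonances in [6] therefore fails without transversality. The saddle connections persist under small perturbations that are even in $y$.

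## 4 The transversal case and the gradient method

In this section $\Phi_t$ denotes either the gradient flow, or the $t$-th iterate ($t\in\mathbb N$) of the map $x\mapsto x-\gamma\nabla f(x)$. In the second case we assume that $\nabla f$ is Lipschitz and that $0<\gamma<1/\operatorname{Lip}(\nabla f)$, and the local rate becomes
$$
\kappa_p=-\sum_{\lambda_i(p)>0}\log\big(1-\gamma\lambda_i(p)\big).
$$
We keep the notation $V(t)$, $\mu_t$ and $J_t=\det D\Phi_t$, and replace Assumption 2.1 by the following.

**Assumption T (Transversality).** The function $f$ is $C^3$, $r$ is a regular value, and $K=[f\le r]$ is nonempty and compact. The critical points in $K$ are nondegenerate, the dynamics is $C^1$-linearizable near each of them, and their stable and unstable manifolds intersect transversally.

For smooth $f$, linearizability follows from non-resonance of the flow or of the map [18].

Let $H$ be a linearizing chart at $p$, and let $L^t=(L_s^t,L_u^t)$ be the linear dynamics, so that $\det L_s^t=e^{-\kappa_pt}$. The identity $H=\Phi_t\circ H\circ L^{-t}$ extends $H$ to a neighborhood of the whole unstable subspace. Let $\nu_p$ be the image of the measure $|\det DH(0,\eta)|\,d\eta$ under $\eta\mapsto H(0,\eta)$. It has a positive continuous density on $W^u(p)$.

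**Theorem 4.1 (The dominant critical point).** *Under Assumption T, suppose that the smallest local rate in $K$ is attained at a single point $p$. Let $S\subset K$ be measurable. Assume that its interior meets $W^s(p)$ and that $\partial S\cap W^s(p)$ is null in the manifold $W^s(p)$. Then $\nu_p$ is finite and, for some $c>0$,*
$$
V(t)\sim c\,e^{-\kappa_pt},\qquad \mu_t\to\frac{\nu_p}{\nu_p(\mathbb R^d)}\ \text{ weakly}.
$$

The limit does not depend on $S$. For the flow, it is a lake if $p$ is a minimizer, and a pair of rivers if $p$ has index one.

**Proof.** Choose a neighborhood $B$ of $p$ so small that any orbit segment with both ends in $B$ stays in $H(Q)$. This is possible because leaving $H(Q)$ from near $p$ lowers $f$ by a fixed amount.

Let $\chi$ be Lipschitz, with $0\le\chi\le1$, $\chi(p)=0$, and $\chi=1$ outside $B$. For small $\varepsilon>0$, Lemma A.1 applied to $a=-\log J_1-\varepsilon\chi$ gives
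$$
\int_KJ_n\exp\Big(\varepsilon\sum_{j<n}\chi\circ\Phi_j\Big)\,dx\le Ce^{-\kappa_pn}.
$$

For an integer $M$ and $t>2M$, let $E_{M,t}$ be the set of $x\in S$ whose orbit stays in $H(Q)$ from time $M$ to time $t-M$. Any other orbit avoids $B$ throughout $[0,M]$ or throughout $[t-M,t]$. Since $J_t\asymp J_{\lfloor t\rfloor}$,
$$
\operatorname{vol}\Phi_t(S\setminus E_{M,t})\le Ce^{-\varepsilon M}e^{-\kappa_pt},\qquad V(t)\le Ce^{-\kappa_pt}. \tag{4.1}
$$

Put $T=t-2M$ and $G=\Phi_M\circ H$. Parametrize an orbit from $E_{M,t}$ by its stable coordinate $\xi$ at time $M$ and its unstable coordinate $\eta$ at time $t-M$. For continuous $\varphi$,
$$
\int_{\Phi_t(E_{M,t})}\varphi=e^{-\kappa_pT}\iint_{Q}\mathbf 1_{\Phi_M(S)}\big(H(\xi,L_u^{-T}\eta)\big)\,\big[(\varphi\circ G)\,|\det DG|\big](L_s^T\xi,\eta)\,d\xi\,d\eta .
$$
By the assumption on $\partial S$ and dominated convergence,
$$
\lim_{t\to\infty}e^{\kappa_pt}\int_{\Phi_t(E_{M,t})}\varphi=c_M\int_{G(\{0\}\times Q^u)}\varphi\,d\nu_p,
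$$
where $c_M$ is the Lebesgue measure of $\{\xi\in L_s^{-M}Q^s: H(L_s^M\xi,0)\in\Phi_M(S)\}$.

The numbers $c_M$ increase with $M$ and are eventually positive. The sets $G(\{0\}\times Q^u)$ increase to $W^u(p)$. Taking $\varphi=1$, the second bound in (4.1) shows that $\lim c_M$ and $\nu_p(\mathbb R^d)$ are finite. The first bound allows us to let $M\to\infty$, which proves the theorem. ∎

## A Appendix

### A.1 Proof of Proposition 2.3

Outside the union of the sets $H_p(\tfrac12Q)$, the gradient is bounded below on $K$. So the total time that an orbit spends there is at most some $T_0$. Moreover, going from $H_p(\tfrac12Q)$ to the boundary of $H_p(Q)$ uses at least a fixed amount $\delta>0$ of that time.

Follow an orbit until it reaches some $H_p(\tfrac12Q)$, then until it leaves $H_p(Q)$, and repeat. There are at most $T_0/\delta+1$ rounds. Hence, for some integer $M$, every orbit segment in $K$ is a concatenation of $M$ segments, each lasting at most $T_0$ or lying in some $H_p(Q)$.

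Let $\mathcal G$ be the union of
$$
\{(e^{-t},x,\Phi_t(x)):\ 0\le t\le T_0,\ x\in K\}
$$
and of the sets
$$
\{(s,H_p(\xi),H_p(\xi')):\ 0<s\le1,\ \xi,\xi'\in Q,\ \xi'_i=s^{\lambda_i(p)}\xi_i\text{ for all } i\}.
$$
The first set is compact and subanalytic, and the others are definable. Every $(s,x,y)\in\mathcal G$ satisfies $y=\Phi_{-\log s}(x)$.

Therefore $y=\Phi_{-\log s}(x)$ holds if and only if there are $(s_j,x_{j-1},x_j)\in\mathcal G$, $1\le j\le M$, with $x_0=x$, $x_M=y$ and $s=s_1\cdots s_M$. This condition is definable. ∎

### A.2 A weighted volume bound

The following is a global form of the volume lemma of Bowen and Ruelle [3].

**Lemma A.1 (Weighted volume bound).** *Under Assumption T, let $a$ be Lipschitz near $K$, and put $W_n=\exp(-\sum_{j<n}a\circ\Phi_j)$. For a critical point $q\in K$, put $\kappa_q^a=a(q)+\log\det L_u^1$, where $L_u^1$ is the unstable part of $D\Phi_1(q)$. If $\kappa^a=\min_q\kappa_q^a$ is attained only once, then $\int_KW_n\,dx=O(e^{-\kappa^an})$.*

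**Proof.** We may assume that the charts are defined near $2Q$. Call a $C^1$ map $g:2Q^u\to Q^s$ *admissible at $q$* if $\|g\|_{C^1}<\delta_q$. The numbers $\delta_q$ will be chosen in increasing order of $f(q)$. The linear dynamics sends an admissible graph to a graph whose restriction to $2Q^u$ is admissible. Set
$$
m_q(n)=\sup_{g\text{ admissible}}\int_{Q^u}W_n\big(H_q(g(\eta),\eta)\big)\,d\eta .
$$
At a minimizer, graphs are points and $m_q(n)=O(e^{-\kappa_q^an})$.

For another critical point $q$, let $A$ be the closure of $Q^u\setminus L_u^{-1}Q^u$. A point $z\in H_q(\{0\}\times A)$ lies in some $W^s(q')$ with $f(q')<f(q)$. By transversality, a neighborhood of $z$ in $W^u(q)$ is foliated by discs of dimension $\dim W^u(q')$, the disc through $z$ being transverse to $W^s(q')$.

The inclination lemma [15] says that the iterates of such a disc contain graphs converging in $C^1$ to the local unstable manifold of $q'$. So a fixed iterate of this disc contains a graph over a neighborhood of $2Q^u$ whose restriction is admissible at $q'$. This remains true for nearby discs, and when $W^u(q)$ is replaced by a $C^1$-close graph. By Fubini's theorem and the compactness of $A$, we can choose $\delta_q$ so that every admissible $g$ satisfies
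$$
\int_AW_n\big(H_q(g(\eta),\eta)\big)\,d\eta\le C\sum_{f(q')<f(q)}m_{q'}(n). \tag{A.1}
$$

If an orbit stays in the chart for $j$ steps, the sum of its distances to $q$ is uniformly bounded, so $W_j\asymp e^{-a(q)j}$. Cover $Q^u$ by $L_u^{-n}Q^u$ and the sets $L_u^{-j}A$, $0\le j<n$. A change of variables and (A.1) give
$$
m_q(n)\le Ce^{-\kappa_q^an}+C\sum_{j<n}e^{-\kappa_q^aj}\sum_{f(q')<f(q)}m_{q'}(n-j).
$$
By induction, $m_q$ is bounded by a multiple of a finite sum of convolutions of sequences $e^{-\kappa^a_{q_i}n}$, with the $q_i$ distinct in each convolution. The smallest exponent occurs at most once, so $m_q(n)=O(e^{-\kappa^an})$.

Finally, the covering argument that gave (A.1), applied to $K$ itself, yields $\int_KW_n\,dx\le C\sum_qm_q(n)$. ∎
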